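\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}

\title[Optimal Sketch Sizes for Community Detection]{Optimal Sketch Sizes for Community Detection with a Subsampled Semidefinite Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A semidefinite program for community detection becomes cheaper if it is solved on a subset of the nodes and the other nodes are labelled by a majority vote. For the stochastic block model with two balanced communities, Abdalla and Bandeira showed that a uniformly sampled fraction $\gamma>\gamma_0$ of the nodes is enough, where $\gamma_0$ is the value conjectured by Mixon and Xie. We keep the same program and the same vote, but let each node read $Q$ adjacency lists before deciding whether to join the subset. We determine the optimal fraction as a function of $Q$. It decreases from $\gamma_0$ to an explicit constant $\gamma_1<\gamma_0$ before $Q$ reaches the average degree, and it stays equal to $\gamma_1$ up to $Q=n^{1/2-\varepsilon}$. At $Q=n^{1/2+\varepsilon}$ it is asymptotic to $\gamma_0\log\log n/\log n$, and no subset does better.
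\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Semidefinite relaxations find planted clusters under optimal statistical conditions, but their cost grows quickly with the number of data points. It is therefore natural to ask how few points have to be passed to the solver, and how hard it is to find them. We answer both questions for a standard model of community detection.

Let $n$ be even. In the stochastic block model $G\sim\mathcal G(n;p,q)$, a set $V$ of $n$ nodes is split uniformly at random into two communities $S_1,S_2$ of equal size. Let $x\in\{\pm1\}^V$ be the label vector. Each pair $uw$ is an edge independently with probability $p_{uw}$, equal to $p$ if $x_u=x_w$ and to $q$ otherwise. We take $p=\alpha\frac{\log n}{n}$ and $q=\beta\frac{\log n}{n}$ with constants $\alpha>\beta>0$, and write
\[
d=\frac{\alpha+\beta}{2}\log n,\qquad \gamma_0=\frac{2}{(\sqrt\alpha-\sqrt\beta)^2}.
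\]
Exact recovery of the partition is impossible if $\gamma_0>1$ \cite{ABH,MNS}, and semidefinite programming achieves it if $\gamma_0<1$ \cite{Ban,HWX}. We assume $\gamma_0<1$ throughout.

Let $A$ be the adjacency matrix, $A_U$ its restriction to $U\subset V$, and $\J$ the all-ones matrix. We use the program of \cite{HWX2},
\begin{equation}\label{sdp}
\begin{aligned}
\max_{X\in\mathbb R^{U\times U}}\quad&\mathrm{Tr}(A_UX)-\lambda\,\mathrm{Tr}(\J X),\qquad \lambda=\frac{p-q}{\log p-\log q},\\
\textrm{s.t.}\quad&X_{vv}=1,\quad X\succeq0 .
\end{aligned}
\end{equation}
The sketching method of Mixon and Xie \cite{MX} has three steps.
\begin{itemize}
\item (Step 1) Choose a set $U\subset V$, the \emph{sketch}.
\item (Step 2) Label $U$ by solving \eqref{sdp}.
\item (Step 3) Give each node outside $U$ the label held by a strict majority of its neighbours in $U$.
\end{itemize}
We call $U$ \emph{successful} if $x_Ux_U^T$ is the unique solution of \eqref{sdp} and Step 3 labels every other node correctly. A \emph{$\gamma$-sample} is a set that contains each node independently with probability $\gamma$, independently of $(G,x)$. Abdalla and Bandeira proved the following statement, which had been conjectured in \cite{MX}. To our knowledge it is the best published guarantee for this method.

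\begin{theorem}[Uniform sampling \cite{AB}]\label{thm:AB}
If $\gamma>\gamma_0$, then a $\gamma$-sample is successful with high probability.
\end{theorem}

We leave Steps 2 and 3 unchanged and optimize Step 1. Its cost is measured as for local computation algorithms \cite{RTVX}. A \emph{probe} of a node returns its set of neighbours. A \emph{rule with $Q$ probes} receives $n,\alpha,\beta$, a node $w$, and a random seed that is common to all nodes and independent of $(G,x)$. It probes at most $Q$ nodes, chosen adaptively and anywhere in the graph, and then accepts or rejects $w$. We call this the \emph{run} of $w$. The sketch is the set of accepted nodes. Uniform sampling is a rule with no probes.

For a sequence $Q=Q(n)$, let $\gamma^*(Q)$ be the infimum of those $\gamma$ for which some rule with $Q$ probes returns, with high probability, a successful sketch of at most $\gamma n$ nodes. Put
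\[
\rho=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta},\qquad
\gamma_1=\frac{2}{(\alpha+\beta)\log(1/\rho)}=\frac{1-\rho}{\log(1/\rho)}\,\gamma_0<\gamma_0 .
\]
Our main result, Theorem \ref{thm:main}, is that
\[
\gamma^*(Q)=
\begin{cases}
\max\left\{\gamma_1,\dfrac{\gamma_0-f}{1-f}\right\}&\text{if }Q/d\to f\in[0,1),\\[2mm]
\gamma_1&\text{if }d\le Q\le n^{1/2-\varepsilon},\\
0&\text{if }Q\ge n^{1/2+\varepsilon}.
\end{cases}
\]
In the last case the sketch has about $\gamma_0\,n\log\log n/\log n$ nodes, which is optimal among all subsets of $V$.

The rule that attains $\gamma_1$ adds to a uniform sample some neighbours of the few nodes that have too few sampled neighbours. It never estimates a label, and it can be executed for all nodes in time linear in the number of edges. It improves on Theorem \ref{thm:AB} for all $\alpha,\beta$, by a factor that is unbounded as $\beta/\alpha\to0$. For $\alpha=9$ and $\beta=1/4$, the fraction drops from $0.32$ to about $0.19$. The rule for $Q\ge n^{1/2+\varepsilon}$ is of a different kind, since it compares labels while selecting nodes. It identifies the limit of Steps 2 and 3, and we do not claim that it is faster than spectral clustering \cite{AFWZ}.

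Graph-dependent subsampling has been studied with other objectives in \cite{Yan,SC}. Adaptive queries for community recovery appear in \cite{YP,BMOT}, where the budget limits the observations and not the size of the program. Several of our tools are borrowed. Repairing a random sample, and bounding all sets by a first moment, are the classical methods for dominating sets \cite{AS,GLS}. The role of $\sqrt n$ probes goes back to Goldreich and Ron \cite{GR1,GR2}. Other sources are credited where they are used.

\section{An Oracle Bound with Logarithmically Many Probes}\label{sec:log}

As in \cite{AB}, we first study Step 3 as if an oracle supplied the labels of $U$. Let $e_+(v,U)$ and $e_-(v,U)$ count the neighbours of $v$ in $U$ that lie in the community of $v$ and in the other community. Write $e(v,U)$ for their sum and $\mu(v,U)=e_+(v,U)-e_-(v,U)$ for the \emph{margin}. Step 3 needs positive margins outside $U$. With Step 2 in mind we ask for more, and call $U$ \emph{$\eta$-stable} if
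\[
\mu(v,U)\ge\eta\,\bigl(e(v,U)+|U|p\bigr)\qquad\text{for every }v\in V .
\]

We write $L=\log\log n$, $\sigma=\frac12\log\frac\alpha\beta$ and $\bar A=\frac{p+q}2\J+\frac{p-q}2xx^T$. Constants may depend on all fixed parameters, and $n$ is large. For every $K$ there is $C$ such that, with probability $1-O(n^{-K})$,
\begin{equation}\label{typical}
\max_v e(v,V)<\Delta:=\lceil C\log n\rceil,\qquad \|A-\bar A\|\le C\sqrt{\log n}.
\end{equation}
The first bound is Chernoff's inequality and the second is \cite[Theorem 5]{HWX}. With the same probability, a $\gamma$-sample with $\gamma\ge1/\log n$ has $(1+o(1))\gamma n/2$ nodes in each community.

Here is the rule. Fix $\gamma_1<\gamma'<\gamma<1$ and $0<f\le1$ with $\bar\gamma:=\gamma+(1-\gamma)f>\gamma_0$. The seed specifies a $\gamma$-sample $U_0$. It also specifies, independently for each ordered pair $(w,v)$ and with probability $f$, that $w$ \emph{watches} $v$. A node $v$ is \emph{deficient} if $e(v,U_0)<\gamma'd$. A node is \emph{overloaded} if it watches at least $Q$ of its neighbours. We set
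\begin{equation}\label{rule}
U=U_0\cup\{w:\ w\text{ is not overloaded and watches a deficient neighbour}\}.
\end{equation}
Deciding whether $w\in U$ takes at most $Q$ probes.

\begin{proposition}\label{prop:log}
Suppose that $\liminf Q/d>f$, and let $0<\kappa<\min\{\gamma'/\gamma_1,\bar\gamma/\gamma_0\}-1$. There are $\eta,C>0$ such that, with probability $1-O(n^{-\kappa})$, the set \eqref{rule} is $\eta$-stable and $|U\setminus U_0|\le Cn/\log n$.
\end{proposition}

We need two lemmas. The first describes what a small number of probes can reveal, and it is also the basis of our lower bounds. Consider a deterministic procedure that starts from a given set of \emph{roots}, probes nodes adaptively, and may ask for the labels of roots. A node is \emph{seen} if it is a root, has been probed, or has been returned by a probe. Let $H$ be the graph of reported edges on the seen nodes. A \emph{collision} is a newly reported edge from the probed node to a node seen earlier. Deleting the collisions from $H$ leaves a forest with at most one root in each component.

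\begin{lemma}\label{lem:explore}
Fix $\varepsilon>0$ and let $M\le n^{1/2-\varepsilon}$. Call a transcript of the procedure \emph{small} if $H$ has at most $M$ nodes.
\begin{itemize}
\item[(i)] The transcript is small and has at least $j$ collisions with probability at most $(M^2p)^j$.
\item[(ii)] Given a small transcript, the law of the labels on $H$ is, pointwise and uniformly, within a factor $1+o(1)$ of the law proportional to $\prod_{uw\in E(H)}p_{uw}$ on the labellings that agree with the labels asked for.
\end{itemize}
The same holds for the balanced model on $(1-o(1))n$ nodes with the same $p,q$.
\end{lemma}

\begin{proof}
While at most $M$ nodes are seen, at most $M^2$ pairs are tested for a collision. Given $x$ and the past, each test is positive with probability at most $p$. This gives (i).

For (ii), let $\Pi$ be the set of probed nodes. Given labels that agree with those asked for, the transcript has probability $\prod_{uw\in E(H)}p_{uw}$ times the product of $1-p_{uw}$ over the non-edges that meet $\Pi$. The latter product equals
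\[
e^{O(M^2p)}\prod_{u\in\Pi}\prod_{w\ne u}(1-p_{uw}),
\]
and the double product does not depend on $x$ because the communities have equal size. Each labelling of $H$ has prior probability $2^{-|V(H)|}e^{O(M^2/n)}$. Bayes' formula gives (ii).
\end{proof}

The second lemma says that the nodes in need of repair are not concentrated around any one node.

\begin{lemma}\label{lem:paths}
Let $U_0$ be a $\gamma$-sample, where $\gamma$ may depend on $n$, and let $t=\gamma\log n$. For fixed reals $a,b,c$, put
\[
\phi(u)=a\,e_+(u,U_0)+b\,e_-(u,U_0)+ct,\qquad
\Lambda=\tfrac\alpha2(1-e^a)+\tfrac\beta2(1-e^b)-c .
\]
Suppose that $\liminf\Lambda t/L>1$. For every $K$ there is $C$ such that, with probability $1-O(n^{-K})$,
\[
\sum_{w\sim v}\ \sum_{u\sim w,\ u\ne v}\max\{\phi(u),0\}\le C\log n\qquad\text{for every }v\in V .
\]
\end{lemma}

\begin{proof}
Fix $v$. Let $B$ be the ball of radius two around $v$, and let $B_2$ be the set of nodes at distance exactly two. Probe $B$ in breadth-first order. By \eqref{typical} and Lemma \ref{lem:explore}(i), with probability $1-O(n^{-K-1})$ all degrees are below $\Delta$ and $G[B]$ is the search tree plus at most $j=O(1)$ edges. Then at most $2j$ terms of the sum have $u\notin B_2$, and each of them is $O(\log n)$. Every $u\in B_2$ has at most $j+1$ neighbours in $B$. It therefore occurs at most $j+1$ times, and
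\[
\phi(u)\le\phi'(u):=a\,e_+(u,U_0\setminus B)+b\,e_-(u,U_0\setminus B)+ct+(j+1)(|a|+|b|).
\]

Now condition only on $x$, on $U_0$, and on the probes of $v$ and its neighbours. We may assume that $|B|\le\Delta^2$ and $|U_0\cap S_i|=(1+o(1))\gamma n/2$. The edges from $B_2$ to $V\setminus B$ have not been examined. So the variables $\phi'(u)$, $u\in B_2$, are independent, and the binomial moment generating function gives $\EE e^{\phi'(u)}\le e^{-(\Lambda-o(1))t}\le1/\log n$. Hence
\[
\EE\exp\Bigl(\sum_{u\in B_2}\max\{\phi'(u),0\}\Bigr)\le\Bigl(1+\frac1{\log n}\Bigr)^{\Delta^2}=e^{O(\log n)} .
\]
Markov's inequality and a union bound over $v$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
For a $g$-sample $W$ and fixed reals $a,b$,
\begin{equation}\label{mgf}
\EE\, e^{a\,e_+(v,W)+b\,e_-(v,W)}\le2\,n^{\frac g2(\alpha(e^a-1)+\beta(e^b-1))}.
\end{equation}
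Taking $a=-\sigma$ and $b=\sigma$ gives, for every $\delta>0$,
\begin{equation}\label{margin}
\PP\bigl(\mu(v,W)\le\delta\log n\bigr)\le2n^{\sigma\delta-g/\gamma_0}.
\end{equation}
This is the estimate behind Theorem \ref{thm:AB}. We gain by a second choice, $e^a=\frac{\alpha+\beta}{2\alpha}=e^{-\sigma}/\rho$ and $e^b=\frac{\alpha+\beta}{2\beta}=e^{\sigma}/\rho$. The exponent in \eqref{mgf} then vanishes, so $\EE[\rho^{-e(v,U_0)}e^{-\sigma\mu(v,U_0)}]\le2$. Since $\rho^d=n^{-1/\gamma_1}$,
\begin{equation}\label{margin2}
\PP\bigl(v\text{ is not deficient and }\mu(v,U_0)\le\delta\log n\bigr)\le2n^{\sigma\delta-\gamma'/\gamma_1}.
\end{equation}

Let $W_v$ consist of $U_0$ and the nodes that watch $v$. It is a $\bar\gamma$-sample. Take $\delta$ small. By \eqref{margin} and \eqref{margin2}, with probability $1-O(n^{-\kappa})$ every node has $\mu(v,W_v)>\delta\log n$, and every node that is not deficient has $\mu(v,U_0)>\delta\log n$. In particular all degrees exceed $\delta\log n$.

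Call a neighbour $w$ of $v$ \emph{exceptional} if it is overloaded or has a deficient neighbour other than $v$. On the remaining neighbours of $v$, the set $U$ agrees with $W_v$ if $v$ is deficient, and with $U_0$ if it is not. We claim that, with probability $1-O(n^{-\kappa})$, every node has $O(1)$ exceptional neighbours.

Choose $\gamma''\in(\gamma',\gamma)$ and apply Lemma \ref{lem:paths} to $\phi(u)=s(\gamma''d-e(u,U_0))$. Here $\Lambda=\frac{\alpha+\beta}2(1-e^{-s}-s\gamma''/\gamma)$, which is positive for small $s>0$. A deficient node has $\phi(u)\ge s(\gamma''-\gamma')d$. So from each node there are $O(1)$ paths of length two that end at a deficient node.

Next, suppose that $w_1,\dots,w_j$ are overloaded neighbours of $v$, with $j$ fixed. Each $w_i$ watches at least $Q-j$ neighbours outside $\{v,w_1,\dots,w_j\}$. Given $x$, these $j$ counts are independent of each other and of the edges $vw_i$, and each has mean at most $fd$. By Chernoff's inequality, such a configuration exists with probability at most $n(np)^jn^{-cj}$, where $c>0$ does not depend on $j$. Taking $j$ large proves the claim.

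It follows that $\mu(v,U)\ge\delta\log n-O(1)$ for all $v$. Since $e(v,U)+|U|p=O(\log n)$, the set $U$ is $\eta$-stable for some $\eta>0$. Finally, $O(n)$ paths of length two end at deficient nodes, and every node is the end of $\Omega(\log^2n)$ paths of length two. So there are $O(n/\log^2n)$ deficient nodes, and they have $O(n/\log n)$ neighbours.
\end{proof}

\section{An Oracle Bound for a Vanishing Fraction of the Nodes}\label{sec:sqrt}

With more probes a rule can find the nodes whose vote is wrong, and not only those that have few voters. A much smaller sample can then be repaired.

\begin{proposition}\label{prop:sqrt}
Fix $0<\varepsilon<1/2$ and $c_0>\gamma_0$, and let $\gamma=c_0L/\log n$. There are $\eta,C>0$ and a rule with $n^{1/2+\varepsilon}$ probes, whose seed includes a $\gamma$-sample $U_0$, such that with high probability its output $U$ is $\eta$-stable, contains $U_0$, and satisfies $|U\setminus U_0|\le Cn/\log n$.
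\end{proposition}

The rule compares labels by counting coincidences between random walks. This technique comes from \cite{GR2} and from spectral clustering oracles \cite{GKLMS}; polynomials of the walk matrix are used in this way in \cite{KKW}. We include a proof because we need every comparison to be correct.

\begin{lemma}\label{lem:compare}
Fix $0<\varepsilon<1/2$. There is a randomized procedure that, given two nodes $u,w$, makes $n^{1/2+\varepsilon/2+o(1)}$ probes and, with high probability, returns $x_ux_w$ for all pairs simultaneously.
\end{lemma}

\begin{proof}
Let $\psi$ be a unit eigenvector for the second largest eigenvalue of $A$. Since $\gamma_0<1$, \cite[Theorem 3.2]{AFWZ} states that with high probability, for one choice of the sign of $\psi$, we have $\min_vx_v\psi_v\ge c/\sqrt n$ with a constant $c>0$. That paper puts an independent loop of probability $p$ at each node. In this proof we add such loops using the seed, which does not affect \eqref{typical}. Fix a graph with these properties.

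The nonzero eigenvalues of $\bar A$ are $d$ and $d'=\frac{\alpha-\beta}2\log n$. Put
\[
g(z)=\frac{z(d-z)}{d'(d-d')},\qquad r=\Bigl\lceil\frac{2\log n}{L}\Bigr\rceil .
\]
By Weyl's inequality, $g$ equals $1+o(1)$ at the second eigenvalue of $A$ and is $O((\log n)^{-1/2})$ at all the others. Since $C^r=n^{o(1)}$ for every constant $C>0$,
\[
x_ux_w\,\bigl(g(A)^{2r}\bigr)_{uw}\ge n^{-1-o(1)}-n^{-2+o(1)} .
\]
Let $P=A/\Delta$, a substochastic matrix. The matrix $g(A)^{2r}$ is a linear combination of $P^{2r},\dots,P^{4r}$ whose coefficients have absolute values summing to $n^{o(1)}$. So it suffices to estimate $(P^{i+j})_{uw}$, for $r\le i,j\le2r$, with error at most $n^{-1-\varepsilon/4}$.

With $E=A-\bar A$ we have $A^r=E^r+\sum_{k=0}^{r-1}A^k\bar AE^{r-1-k}$. The entries of $\bar A$ are at most $p$, the absolute row and column sums of $A$ and $E$ are $O(\Delta)$, and $\|E/\Delta\|^r\le n^{-1+o(1)}$. Hence the entries of $P^r$ are at most some $\tau=n^{-1+o(1)}$. The same bound holds for all higher powers, because $P$ is substochastic.

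Run $N=\lceil n^{1/2+\varepsilon/2}\rceil$ independent walks of length $i$ from $u$, and $N$ of length $j$ from $w$. They move according to $P$ and are killed with the remaining probability. Each step costs one probe. The fraction of the $N^2$ pairs of walks that survive and end at a common node has mean $(P^{i+j})_{uw}$. Its variance is at most $\tau/N^2+2\tau^2/N\le n^{-2-\varepsilon+o(1)}$. By Chebyshev's inequality it has the required accuracy with probability $1-o(1)$. The median of $\lceil\log^2n\rceil$ repetitions fails with probability $n^{-\omega(1)}$, which allows a union bound.
\end{proof}

A node added to help one neighbour casts a wrong vote for others. To control this effect locally we use the following version of the Moser--Tardos algorithm \cite{MT}.

\begin{lemma}[Chung, Pettie and Su \cite{CPS}]\label{lem:LLL}
Consider $n$ numbered events determined by independent random variables. Suppose that each has probability at most $p_*$ and shares variables with at most $D$ others, where $ep_*D^2<1$. Sample the variables. In each round, resample the variables of every event that occurs and has a smaller number than all other occurring events with which it shares a variable. With high probability no event occurs after $O(\log n/\log\frac1{ep_*D^2})$ rounds.
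\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:sqrt}]
Let $t=\gamma\log n=c_0L$. For $0<\theta\le1/2$, define the \emph{demand} of a node by
\[
k_u=\bigl\lfloor\max\{(1+\theta)e_-(u,U_0)-e_+(u,U_0)+3\theta t,\ 0\}\bigr\rfloor .
\]
Apply Lemma \ref{lem:paths} with $(a,b,c)=\sigma(-1,1+\theta,3\theta)$. As $\theta\to0$ we have $\Lambda\to1/\gamma_0$, so we can fix $\theta$ with $\Lambda c_0>1$. With high probability,
\begin{equation}\label{demand}
\sum_{w\sim v}\ \sum_{u\sim w,\ u\ne v}k_u=O(\log n)\qquad\text{for every }v .
\end{equation}
By \eqref{margin} with $W=V$, with high probability $e_+(u,V)\ge\delta\log n$ for all $u$ and some $\delta>0$. Summing \eqref{demand} over $v$ then gives $\sum_uk_u=O(n/\log n)$. Moreover,
\begin{equation}\label{tail}
\PP\bigl(e(u,U_0)\ge j\bigr)\le(e\alpha t/j)^j\qquad(j\ge1),
\end{equation}
so with high probability $\max_ue(u,U_0)=O(\log n/\sqrt L)$, and all demands are $o(\log n)$. Fix $G,x,U_0$ with these properties and \eqref{typical}.

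Let $N_u$ be the set of neighbours of $u$ that are in the community of $u$ and outside $U_0$. Then $|N_u|\ge\frac\delta2\log n\ge k_u$. Independently for each $u$, let $R_u$ be a uniformly random subset of $N_u$ of size $k_u$. Let $\mathcal B_v$ be the event that there are at least $j=\lceil\theta t\rceil$ pairs $(u,w)$ with $w\in R_u$, $w\sim v$ and $x_w\ne x_v$. Every such pair has $u\ne v$.

The probability that $w\in R_u$ for each pair in a given set is at most the product of the corresponding ratios $k_u/|N_u|$. By \eqref{demand}, these ratios sum to at most a constant $\nu$ over all the possible pairs. Hence
\[
\PP(\mathcal B_v)\le\nu^j/j!\le e^{-cL\log L}
\]
for some $c>0$. The event $\mathcal B_v$ depends on the sets $R_u$ with $u$ within distance two of $v$, so it shares variables with at most $\Delta^4=e^{O(L)}$ other events. By Lemma \ref{lem:LLL}, with high probability none of the events occurs after $\ell=O(\log n/(L\log L))$ rounds of resampling.

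Let $U=U_0\cup\bigcup_uR_u$, with the final sets $R_u$. Then $|U\setminus U_0|=O(n/\log n)$, and for every $v$,
\[
e_+(v,U)\ge(1+\theta)e_-(v,U_0)+3\theta t-1,\qquad e_-(v,U)\le e_-(v,U_0)+\theta t .
\]
Thus $\mu(v,U)\ge\theta(e_-(v,U)+t)$. Since $e(v,U)=\mu(v,U)+2e_-(v,U)$ and $|U|p=O(t)$, the set $U$ is $\eta$-stable for some $\eta>0$.

It remains to implement the construction as a rule. Let the seed contain $U_0$ and independent randomness for the resampling and for Lemma \ref{lem:compare}. Whether $w\in U$ is determined by the seed, the ball of radius $O(\ell)$ around $w$, and the signs $x_ux_v$ of the edges of this ball. The ball has $\Delta^{O(\ell)}=n^{o(1)}$ edges. The run of $w$ explores it, computes the signs by Lemma \ref{lem:compare}, and simulates the $\ell$ rounds. It rejects if it would exceed its budget or meets an undefined step. With high probability this never happens and all runs agree with $U$.
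\end{proof}

\section{Exact Recovery in the Selected Nodes}\label{sec:sdp}

Our sketches depend on $G$, so $G[U]$ is not a stochastic block model and the result of \cite{HWX2} used in \cite{AB} does not apply. In Section \ref{sec:sqrt} its average degree is only of order $\log\log n$. We show that stability is nevertheless enough for Step 2.

\begin{proposition}\label{prop:sdp}
Fix $\eta,C>0$. Let $U_0$ be a $\gamma$-sample, where $\gamma$ is a positive constant or a positive constant times $L/\log n$. With high probability, every $\eta$-stable set $U\supset U_0$ with $|U\setminus U_0|\le Cn/\log n$ is successful. If $\gamma$ is constant, the probability is $1-O(n^{-K})$ for every $K$.
\end{proposition}

We use the dual certificate of \cite{HWX2} and \cite[Lemma 3]{MX}, and verify it in a norm weighted by the degrees.

\begin{lemma}\label{lem:cert}
For every $\eta>0$ there is $\zeta=\zeta(\eta,\alpha,\beta)>0$ with the following property. Let $U$ be $\eta$-stable, $m=|U|\ge1$, $s=\sum_{v\in U}x_v$ and $\omega_v=e(v,U)+mp$. Suppose that $|s|\le\zeta m$ and
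\begin{equation}\label{weighted}
|y^T(A_U-\bar A_U)y|\le\zeta\sum_{v\in U}\omega_vy_v^2\qquad\text{for all }y\in\mathbb R^U .
\end{equation}
Then $x_Ux_U^T$ is the unique solution of \eqref{sdp}.
\end{lemma}

\begin{proof}
Restrict all vectors and matrices to $U$, write $\mu_v=\mu(v,U)$, and take $\zeta\le1/2$. Note that $(Ax)_v=x_v\mu_v$.

We first bound $h=\sum_v1/\mu_v$. Stability gives $h\le1/(\eta p)$, and \eqref{weighted} with $y=\one$ gives $\sum_v\omega_v\le4m^2p$. Let $y_v=x_v/\mu_v$, so that $y^TAx=m$ and $\sum_v\omega_vy_v^2\le1/(\eta^2p)$. Inequality \eqref{weighted} bounds the operator norm of a symmetric matrix, so it also bounds the associated bilinear form. This yields $|y^T(A-\bar A)x|\le2\zeta m/\eta$. On the other hand,
\[
y^T\bar Ax=\frac{p-q}2mh+\frac{p+q}2s\sum_vy_v\ge\frac{p-q}2mh-\frac{\zeta m}\eta .
\]
Therefore $\frac{p-q}2h\le1+3\zeta/\eta$.

Let $D=\mathrm{diag}(\mu_v-\lambda sx_v)$ and $S=D-A+\lambda\J$. Then $Sx=0$. Let $z\perp x$ be nonzero and put $R=\sum_v\mu_vz_v^2$. By Cauchy--Schwarz, $(\one^Tz)^2\le hR$. The logarithmic mean satisfies $q<\lambda<\frac{p+q}2$, so
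\begin{align*}
z^TSz&=R-\lambda s\sum_vx_vz_v^2-z^T(A-\bar A)z-\Bigl(\frac{p+q}2-\lambda\Bigr)(\one^Tz)^2\\
&\ge R\left(1-\frac{2\zeta}\eta-\Bigl(1+\frac{3\zeta}\eta\Bigr)\frac{p+q-2\lambda}{p-q}\right).
\end{align*}
The last fraction depends only on $\alpha,\beta$ and is less than one. For small $\zeta$ we conclude that $S\succeq0$, with kernel spanned by $x$. Every feasible $X$ has objective value $\mathrm{Tr}\,D-\mathrm{Tr}(SX)\le\mathrm{Tr}\,D$, and equality holds exactly for $X=xx^T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sdp}]
Stability makes all margins positive, which is what Step 3 needs. We also have $m=(1+o(1))\gamma n$ and $s=o(m)$. It remains to prove \eqref{weighted} with $\zeta=o(1)$. If $\gamma$ is constant, this follows from \eqref{typical} because $\omega_v\ge mp=\Omega(\log n)$.

Suppose now that $t=\gamma\log n$ is a constant times $L$. Let $Z_0$ be the set of $v\in U_0$ with $e(v,U_0)>C_1t$. By \eqref{tail} and Markov's inequality, for large $C_1$ we have $|Z_0|\le n/\log^2n$ with high probability. Put $Z=Z_0\cup(U\setminus U_0)$ and write $A_U=A'+F$, where $F$ contains the edges that meet $Z$.

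We bound $A'$ using \cite[Theorem 2.1]{LLV}. For a graph on $N$ nodes with independent edges of maximal probability $p$, this theorem states the following, with probability at least $1-1/N$. If the edges at any set of at most $10/p$ nodes are deleted and the remaining degrees are at most $d_*$, then the new adjacency matrix is within $O(\sqrt{Np}+\sqrt{d_*})$ of the original expectation in operator norm. Applied to $G[U_0]$ and $Z_0$, it gives $\|A'-\bar A_{U_0}\|=O(\sqrt t)$, where $\bar A_{U_0}$ is padded with zeros. The Frobenius norm of $\bar A_U-\bar A_{U_0}$ is at most $p\sqrt{2m|U\setminus U_0|}$. Hence $\|A'-\bar A_U\|=o(mp)$.

To bound $F$, let $z=\lceil(C+1)n/\log n\rceil\ge|Z|$ and $k=\lceil3L/\log L\rceil$. The probability that some set of $i$ nodes, $1\le i\le2z$, spans at least $ki$ edges is at most
\[
\sum_{i=1}^{2z}\left[\frac{en}i\Bigl(\frac{eip}{2k}\Bigr)^k\right]^i=o(1).
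\]
Indeed, the bracket increases with $i$ and equals $O(\log n)(O(1)/k)^k=o(1)$ at $i=2z$. Assume that there is no such set.

Let $Z'$ be the set of nodes outside $Z$ with at least $2k$ neighbours in $Z$. Then $|Z'|<z$, since otherwise $Z$ and $z$ nodes of $Z'$ would span at least $2kz$ edges. So every nonempty subgraph of $G[Z\cup Z']$ has a node of degree less than $2k$. Removing such nodes one at a time orients $G[Z\cup Z']$ with out-degrees less than $2k$. Orient the other edges of $F$ towards $Z$. All out-degrees in $F$ are then less than $2k$, and
\begin{align*}
|y^TFy|\le2\sum_{u\to v}|y_uy_v|&\le2\Bigl(2k\sum_uy_u^2\Bigr)^{1/2}\Bigl(\sum_ve(v,U)y_v^2\Bigr)^{1/2}\\
&\le2\sqrt{\frac{2k}{mp}}\ \sum_v\omega_vy_v^2 .
\end{align*}
Since $k=o(mp)$, this proves \eqref{weighted}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now prove three bounds that match the constructions above. The first shows that no rule with fewer than $n^{1/2-\varepsilon}$ probes can go below $\gamma_1$. It concerns Step 3 alone, so it holds whatever algorithm is used in Step 2.

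\begin{proposition}\label{prop:low1}
Fix $\varepsilon>0$ and $\gamma<\gamma_1$. For any rule with $Q\le n^{1/2-\varepsilon}$ probes, the probability that $|U|\le\gamma n$ and $\mu(v,U)>0$ for all $v\notin U$ is $o(1)$.
\end{proposition}

\begin{proof}
Fix the seed; all estimates will be uniform in it. Choose $\gamma'\in(\gamma,\gamma_1)$. Let $\PP_0$ be the law of independent signs that are positive with probability $\frac\alpha{\alpha+\beta}$, and let $\pi(k)$ be the probability that $k$ such signs have a nonpositive sum. The term with $\lfloor k/2\rfloor$ positive signs gives $\pi(k)\ge\sqrt{\beta/\alpha}\,\rho^k/(k+1)$. So $\pi(k)\ge\pi_*$ for all $k\le\gamma'd$, where $\pi_*=n^{-\gamma'/\gamma_1-o(1)}\ge1/n$. Define
\[
Y_v=\one\{v\notin U,\ e(v,U)\le\gamma'd\},\qquad
\xi_v=Y_v\left(\frac{\one\{\mu(v,U)\le0\}}{\pi(e(v,U))}-1\right).
\]
We claim that $\EE(\sum_v\xi_v)^2=o(n^2)$.

Fix two nodes $u,v$. Probe them, and perform the runs of $u$, $v$ and all their neighbours. Apply Lemma \ref{lem:explore} with no roots and $M=n^{1/2-\varepsilon/2}$. By \eqref{typical} and part (i), for some constant $j$ the transcript is small and has at most $j$ collisions with probability $1-O(n^{-3})$. It is small and has no collision with probability $1-o(1)$.

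Consider a small transcript with at most $j$ collisions. It determines $Y_u,Y_v$ and the neighbours of $u$ and $v$ in $U$. So $\xi_v$ is a function of the signs $x_vx_w$ of the edges at $v$, and likewise for $u$. By part (ii), the signs of the edges of $H$ follow, up to a factor $1+o(1)$, the law $\PP_0$ conditioned on every cycle having positive product. This condition is empty if there is no collision, and in general it has $\PP_0$-probability at least $(\frac\beta{\alpha+\beta})^j$.

Under $\PP_0$ we have $\EE_0\xi_v=0$ and $\EE_0|\xi_v|\le2$. If $u,v$ are distinct and nonadjacent, then $\xi_u,\xi_v$ are independent under $\PP_0$. In that case the conditional expectation of $\xi_u\xi_v$ is $o(1)$ when there is no collision, and $O(1)$ otherwise. If $u=v$ or $u\sim v$, it is $O(1/\pi_*)$, because $|\xi_u|\le1/\pi_*$. For all remaining transcripts we use $|\xi_u\xi_v|\le n^2$. Summing over $u,v$ proves the claim:
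\[
\EE\Bigl(\sum_v\xi_v\Bigr)^2\le o(n^2)+O\Bigl(\frac{n+n^2p}{\pi_*}\Bigr)+O(n)=o(n^2).
\]

Suppose now that \eqref{typical} holds and $|U|\le\gamma n$. Since $x^T\one=0$,
\[
\sum_{v\notin U}e(v,U)\le\frac{p+q}2|U|(n-|U|)+O(n\sqrt{\log n})\le(\gamma+o(1))\,d\,(n-|U|).
\]
Hence $\sum_vY_v\ge(1-\gamma/\gamma'-o(1))(1-\gamma)n$. If all margins outside $U$ are positive, then $\sum_v\xi_v=-\sum_vY_v$. By the claim, these events occur together with probability $o(1)$.
\end{proof}

The second bound covers $Q<d$. The idea is that a neighbour of $v$ can vote for $v$ only if it would have been accepted anyway or if it spends a probe on $v$. Setting aside a group of test nodes and swapping two of them follows the converse in \cite{ABH}. Changes of measure were used for lower bounds on adaptive sampling in \cite{YP}.

\begin{proposition}\label{prop:low2}
Suppose that $Q/d\to f\in[0,1)$, $\gamma>0$ and $\bar\gamma=\gamma+(1-\gamma)f<\gamma_0$. No rule with $Q$ probes returns, with high probability, a successful sketch of at most $\gamma n$ nodes.
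\end{proposition}

\begin{proof}
Suppose that some rule does, and fix a seed for which it does. Choose $\zeta>0$ and $\theta<1$ with $\theta':=(\bar\gamma+5\zeta)/\gamma_0<\theta$. Let $T_i$ be a uniformly random subset of $S_i$ of size $N=\lceil n^\theta\rceil$, and let $T=T_1\cup T_2$. Let $G^-$ be $G$ without the edges that meet $T$. Given $T_1,T_2$, the graph $G^-$ on $V\setminus T$ is a balanced block model, to which Lemma \ref{lem:explore} applies. Let $\mathcal F$ be the $\sigma$-field generated by $T$, $x$ and $G^-$.

The \emph{star} of $v\in T$ is the set of its edges to $V\setminus T$. Let $G_v$ be $G^-$ together with this star. Call $w\in V\setminus T$ \emph{active} for $v$ if the run of $w$ in the graph $G^-+vw$ accepts or probes $v$. The set $I_v$ of active nodes is determined by $v$, $T$ and $G^-$. Let $\tilde\PP$ be the law obtained by changing, given $\mathcal F$, the probability of each edge $vw$ with $v\in T$ and $w\in I_v$ to $\sqrt{pq}$. Under either law we generate each star in two stages. Every $w\in V\setminus T$ becomes a \emph{candidate} with probability $p$, and each candidate is then retained with the probability that gives the right law.

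\smallskip
\emph{Typical events.} Let $\Pi_v$ consist of $v$ and the nodes probed by the runs, in $G_v$, of the neighbours of $v$ in $G_v$. For $v$ uniform in $T$, the following hold with high probability under both laws.
\begin{itemize}
\item[(a)] $\sum_{w\in I_v}x_w=o(n)$.
\item[(b)] For no candidate $w$ does the run of $w$ in $G^-+vw$ probe another candidate.
\item[(c)] $\Pi_v\cap T=\{v\}$ and $|\Pi_v|\le\log^3n$.
\item[(d)] No node of $\Pi_v$ is adjacent in $G$ to $T\setminus\{v\}$.
\end{itemize}
For (a), take two roots $w\ne w'$ and determine by probing whether they are active. With high probability there is no collision. The roots then lie in different components of $H$, and Lemma \ref{lem:explore}(ii) makes their labels asymptotically independent and uniform. So the sum in (a) has second moment $o(n^2)$. Given $\mathcal F$, event (b) fails with probability at most $nQp^2$.

For (c), note that with high probability there are $O(\log n)$ candidates, so generating the star and performing the runs takes $O(\log^2n)$ probes. Until a node of $T\setminus\{v\}$ is probed, no such node is seen. Given $v$ and what has been observed, the unseen nodes are exchangeable. Each probe therefore hits $T\setminus\{v\}$ with probability $O(N/n)$. Finally, given $\mathcal F$ and any star that satisfies (c), event (d) fails with probability at most $2Np\log^3n=o(1)$.

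On (b), the run of a neighbour $w$ of $v$ in $G_v$ agrees with its run in $G^-+vw$ until $v$ is probed. So $w$ is active exactly when its run in $G_v$ accepts or probes $v$. On (c) and (d), the node $v$ has the same neighbours in $G$ as in $G_v$, and these neighbours have the same runs in both graphs.

\smallskip
\emph{The active sets are often small.} Let $a_v$ count the neighbours of $v$ in $G$ whose run in $G$ accepts or probes $v$. Under $\PP$, by \eqref{typical}, with high probability
\[
\sum_{v\in V}a_v\le\sum_{w\in U}e(w,V)+(n-|U|)Q\le(\bar\gamma+o(1))nd .
\]
A uniform node $v$ of $T$ is uniform in $V$ and independent of $G$. So $a_v\le(\bar\gamma+\zeta)d$ with probability at least $c-o(1)$, where $c=\zeta/(\bar\gamma+\zeta)$. By (a)--(d) and Chebyshev's inequality, with high probability $a_v=e(v,I_v)=d|I_v|/n+o(d)$. Hence $|I_v|\le(\bar\gamma+2\zeta)n$ with probability at least $c-o(1)$.

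Let $v_i$ be uniform in $T_i$. Given $T$ and $G^-$, the pair $(v_1,v_2)$ is uniform among the ordered pairs of distinct nodes of $T$. By Jensen's inequality, both active sets satisfy the last bound with probability at least $c^2-o(1)$. Let $\mathcal E$ be the event that each of $v_1,v_2$ has at most $(\bar\gamma+3\zeta)np$ active candidates. The variables generating $\mathcal F$ and the candidates have the same law under $\PP$ and $\tilde\PP$. So $\tilde\PP(\mathcal E)\ge c^2-o(1)$. Outside an event of probability $o(1)$, the event $\mathcal E$ implies $|I_{v_i}|\le(\bar\gamma+4\zeta)n$ for $i=1,2$.

\smallskip
\emph{The vote is fair under $\tilde\PP$.} Let $\mathcal B_v$ be the event that (c) holds and that, in $G_v$, the margin of $v$ with respect to the output of the rule on $G_v$ is nonpositive. We generate the stars of $v_1,v_2$ under $\tilde\PP$ by exploring $G^-$, with the candidates as roots. First determine which candidates are active. Retain each active one with probability $\sqrt{q/p}$. Ask for the label of each inactive candidate $w$ of $v_i$, and retain it with probability $p_{v_iw}/p$. Then perform the runs in $G_{v_i}$ of the neighbours of $v_i$.

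With high probability the two sets of candidates are disjoint, (b) holds for both nodes, and the transcript is small and has no collision. Given the auxiliary randomness, these properties and $\mathcal E$ are determined by the transcript. When they hold, every accepted neighbour of $v_i$ is an active candidate. Also, the active candidates lie in distinct components of $H$, and no label was asked for in those components. By Lemma \ref{lem:explore}(ii), their labels are independent and uniform up to a factor $1+o(1)$. So both margins are nonpositive with conditional probability at least $1/4-o(1)$. Therefore
\[
\tilde\PP(\mathcal E\cap\mathcal B_{v_1}\cap\mathcal B_{v_2})\ge c^2/4-o(1).
\]

\smallskip
\emph{Return to $\PP$.} Let $\mathcal L_v$ be the likelihood ratio of $\tilde\PP$ to $\PP$ for the star of $v$, given $\mathcal F$. Under $\tilde\PP$ and given $\mathcal F$, its logarithm has variance $O(\log n)$ and, on (a), mean
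\[
\sum_{w\in I_v}\Bigl(\sqrt{pq}\log\frac{\sqrt{pq}}{p_{vw}}-\sqrt{pq}+p_{vw}+O(p^2)\Bigr)=\Bigl(\frac{|I_v|}{\gamma_0n}+o(1)\Bigr)\log n .
\]
Thus, outside an event of $\tilde\PP$-probability $o(1)$, the event $\mathcal E$ implies $\mathcal L_{v_i}\le n^{\theta'}$ for $i=1,2$. Let $h_i$ be the average over $v\in T_i$ of $\tilde\PP(\mathcal B_v,\ \mathcal L_v\le n^{\theta'}\mid\mathcal F)$. The stars are independent given $\mathcal F$, so $\EE[h_1h_2]\ge c^2/5$. With probability at least $c^2/10$, both $h_i$ are therefore at least $c^2/10$. On this event,
\[
\Sigma_i:=\sum_{v\in T_i}\PP(\mathcal B_v\mid\mathcal F)\ge Nn^{-\theta'}h_i\longrightarrow\infty\qquad(i=1,2).
\]
The events $\mathcal B_v$ are conditionally independent, so with high conditional probability at least $\Sigma_i/2$ of them occur in $T_i$. The expected number that occur while (d) fails is $o(\Sigma_i)$.

Consequently, with probability bounded away from zero, $G$ has nonadjacent nodes $u\in S_1$ and $v\in S_2$ with $\mu(u,U)\le0$ and $\mu(v,U)\le0$. If one of them is outside $U$, Step 3 fails. If both are in $U$, exchanging their labels preserves $\one^Tx_U$ and does not decrease $x_U^TA_Ux_U$. Then $x_Ux_U^T$ is not the unique solution of \eqref{sdp}, unless $U=\{u,v\}$, in which case Step 3 fails by \eqref{typical}. This is a contradiction.
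\end{proof}

The third bound applies to every subset, even one chosen with knowledge of the communities.

\begin{proposition}\label{prop:low3}
Fix $0<\varepsilon<1$. With high probability, every $U\subset V$ with $|U|\le(1-\varepsilon)\gamma_0nL/\log n$ has a node $v\notin U$ with $\mu(v,U)\le0$.
\end{proposition}

\begin{proof}
Condition on $x$ and fix $U$. By symmetry assume that $k=|U\cap S_1|\le|U|/2$. For $v\in S_1\setminus U$, the events $\mu(v,U)\le0$ are independent. Each has probability at least $\sum_ja_jb_j$, where $a_j$ and $b_j$ are the probability mass functions of $\mathrm{Binom}(k,p)$ and $\mathrm{Binom}(k,q)$. Put
\[
r=\sqrt{pq}+\sqrt{(1-p)(1-q)}=1-(1+o(1))\frac{\log n}{\gamma_0n}.
\]
Then $\sqrt{a_jb_j}/r^k$ is the mass function of $\mathrm{Binom}(k,\sqrt{pq}/r)$, whose mean is at most $kp$. By the inequalities of Markov and Cauchy--Schwarz,
\[
\sum_ja_jb_j\ge\frac1{2kp+1}\Bigl(\sum_{j\le2kp}\sqrt{a_jb_j}\Bigr)^2\ge\frac{r^{2k}}{4(2kp+1)}\ge(\log n)^{-1+\varepsilon-o(1)} .
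\]
So all margins outside $U$ are positive with probability at most $\exp(-n(\log n)^{-1+\varepsilon-o(1)})$. There are only $\exp(O(nL^2/\log n))$ sets $U$ to consider, and a union bound concludes the proof.
\end{proof}

\section{Main theorem}\label{sec:main}

We can now state the full result and assemble its proof.

\begin{theorem}[Main result]\label{thm:main}
Let $G\sim\mathcal G(n;p,q)$ with $p=\alpha\frac{\log n}n$ and $q=\beta\frac{\log n}n$, where $\beta>0$ and $\sqrt\alpha-\sqrt\beta>\sqrt2$. Put
\[
d=\frac{\alpha+\beta}2\log n,\qquad
\gamma_0=\frac2{(\sqrt\alpha-\sqrt\beta)^2},\qquad
\gamma_1=\frac2{(\alpha+\beta)\log\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}},
\]
and fix $0<\varepsilon<1/2$. The optimal fraction $\gamma^*(Q)$ of nodes on which the program \eqref{sdp}, followed by one majority vote, achieves exact recovery is as follows.
\begin{itemize}
\item (I) If $Q/d\to f\in[0,1)$, then $\gamma^*(Q)=\max\bigl\{\gamma_1,\frac{\gamma_0-f}{1-f}\bigr\}$.
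\item (II) If $d\le Q\le n^{1/2-\varepsilon}$, then $\gamma^*(Q)=\gamma_1$.
\item (III) If $Q\ge n^{1/2+\varepsilon}$, then $\gamma^*(Q)=0$. More precisely, for every $c>\gamma_0$ some rule with $Q$ probes returns, with high probability, a successful sketch of at most
\[
c\,\frac{n\log\log n}{\log n}
\]
nodes. For every $c<\gamma_0$, with high probability no set of at most this size is successful.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds in (I) and (II) are Propositions \ref{prop:low1} and \ref{prop:low2}, because $\gamma+(1-\gamma)f<\gamma_0$ is equivalent to $\gamma<\frac{\gamma_0-f}{1-f}$.

For the upper bound in (I), let $\gamma<1$ exceed the stated maximum. If $f=0$, then $\gamma>\gamma_0$, and by \eqref{typical} and \eqref{margin} a $\gamma$-sample is itself $\eta$-stable with high probability, for some $\eta>0$. If $f>0$, choose $\gamma'\in(\gamma_1,\gamma)$ and $f'\in(0,f)$ with $\gamma+(1-\gamma)f'>\gamma_0$. Apply Proposition \ref{prop:log} with watching probability $f'$. For (II), take any $\gamma\in(\gamma_1,1)$ and do the same with $f'\in(\gamma_0,1)$. In each case the sketch has $(\gamma+o(1))n$ nodes and is successful with high probability, by Proposition \ref{prop:sdp}.

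For (III), apply Proposition \ref{prop:sqrt} with $c_0\in(\gamma_0,c)$, and then Proposition \ref{prop:sdp}. The converse is Proposition \ref{prop:low3}.
\end{proof}

The proof also shows that the rule \eqref{rule} fails with probability $O(n^{-\kappa})$, with $\kappa$ as in Proposition \ref{prop:log}. Take $f=1$, $Q=\lceil2d\rceil$ and $\gamma'=\gamma_1/\gamma_0<1$. The failure probability is then at most $n^{1-1/\gamma_0+o(1)}$, which is the bound obtained in \cite{HWX} for a program on the whole graph. The optimal sketch size in the window $Q=n^{1/2+o(1)}$ is left open.

\end{document}
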